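# Asymptotically Optimal Coded Checkpointing for Adjoint Runge–Kutta Schemes

Claude

*Autonomous unpublished manuscript*

## Abstract

Checkpointing algorithms for the discrete adjoint of an $\ell$-stage Runge–Kutta scheme store solutions or complete sets of stage values. We consider algorithms that may store any smooth encoding of what they have computed and may recompute parts of steps. Arithmetic is exact, and the right-hand side is a black box called only on the computed trajectory, in a fixed order. For every irreducible scheme whose step cannot be undone by explicit evaluations, we prove that the least cost of reversing $m$ steps with $s$ vectors, for $m$ polynomial in $s$, is
$$m\Big[C+\sum_{k\ge1}\varphi\Big(\tbinom{s+k}{k}\big/m\Big)\Big]+O\big(1+m/\sqrt s\big).$$
Here $C$ is the cost of one step, and $\varphi$ is a convex piecewise linear function computed from the Butcher tableau. Its first zero $\tau$ replaces $\ell$ as the storage needed per step. If the adjoint of a stage also returns the function value, then $\tau=2$ for the classical fourth-order scheme and $\tau=1$ for Williamson low-storage schemes with nonzero coefficients. If only nonlinear solves are charged, then $\tau=\ell/2$ for Gauss schemes, $\tau=1/2$ for Crank–Nicolson, and $\tau\ge(\sigma-1)/2$ for every implicit scheme of stage order $\sigma$. In these two settings the storage that the `CAMS` algorithm needs to avoid recomputation is reduced by the factor $\ell/\tau$, which can be arbitrarily large.

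**Keywords:** checkpointing, adjoint method, Runge–Kutta schemes, time–memory tradeoff, lower bounds.

## 1 Introduction

Gradients of time-dependent simulations are usually computed by the adjoint method, which visits the forward trajectory in reverse order. When the trajectory does not fit in memory, part of it is stored and the rest is recomputed. We ask how little recomputation is possible when the trajectory comes from a Runge–Kutta (RK) scheme.

For $\dot u=f(u)$ with $u\in\mathbb R^d$, one step from $u$ to $u'$ is
$$K_i=hf(U_i),\qquad U_i=u+\sum_{j=1}^{\ell}a_{ij}K_j,\qquad u'=u+\sum_{j=1}^{\ell}b_jK_j. \tag{1}$$
The discrete adjoint of this step applies the transposed Jacobian of $f$ at the stage values $U_\ell,\dots,U_1$.

Griewank and Walther [5, 6] solved the problem in which a checkpoint is a solution and a step is indivisible. Their algorithm is `Revolve`. Zhang and Constantinescu [15] observed that storing stage values saves recomputations, and their dynamic program `CAMS` chooses between the two kinds of checkpoint. Related dynamic programs appear in [2, 7, 10], and checkpointing with stage values is used for neural ODEs in [16]. These methods treat the intermediate data of a step as an opaque record. They also keep each checkpoint until the reverse sweep reaches it, which is not optimal for general chains [2]. Reversible solvers [11] avoid checkpoints, but they change the scheme.

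The stage values are not opaque, because (1) relates them linearly to the function values. Consider the classical fourth-order scheme, and store only $U_3$ and $U_4$. When the adjoint reaches the step, $u'$ is known from the following step. If the transposed Jacobian products come from backpropagation through $f$, the first two also produce $K_4$ and $K_3$. Then
$$u=U_4-K_3,\quad K_2=2(U_3-u),\quad K_1=6(u'-u)-2K_2-2K_3-K_4, \tag{2}$$
which gives $U_2=u+K_1/2$ and $U_1=u$. Half of the storage has gone, and nothing has been recomputed. We determine how far such savings can go.

Our contributions are as follows. They hold in the model of Section 2.

1. We give an exact formula for the memory needed by any sequence of calls, valid for all continuously differentiable encodings.
2. We associate with each tableau a recomputation profile $\varphi$, found by a finite search within one step.
3. We prove a binomial lower bound in terms of $\varphi$ for all $m$ and $s$, with no assumption on the shape of the schedule. We match it up to $O(1+m/\sqrt s)$ when $m$ is polynomial in $s$.
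4. We compute the storage per step for common schemes and bound it below by the stage order. We also identify a setting in which the two checkpoint types of `CAMS` are asymptotically sufficient.

Several ideas have precedents. Inferring the contents of memory from future calls is the ex post facto pebbling of Dwork, Naor and Wee [4], and encoded pebbles were studied in [1]. Our rank count is a form of Woerdeman's minimal rank completion of triangular patterns [14]. We split schedules in the manner of Knill's analysis of reversible pebbling [8]. Our reversal of low-storage schemes uses the same algebra as the reversal of momentum in [9].

## 2 Checkpointing problems with coded checkpoints

### 2.1 Calls and their cost as a performance metric

Regard $u,K_1,\dots,K_\ell$ as a basis of a real vector space $E$. By (1), $U_i$ and $u'$ are elements of $E$. An *operation* has a nonzero argument in $E$, a result that is a subspace of $E$, and a cost. Table 1 lists three models.

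**Table 1.** Operations, written as argument → result.

| Model | Scheme | Nonadjoint operations | Adjoint operation $i$ |
|---|---|---|---|
| E0 | explicit | evaluation $U_i\to K_i$, cost 1 | $U_i\to 0$ |
| E1 | explicit | evaluation $U_i\to K_i$, cost 1 | $U_i\to K_i$ |
| I | implicit | evaluation $U_i\to K_i$, cost 0; solve $u\to E$, cost 1 | $U_i\to K_i$ |

Each adjoint operation is performed exactly once per step, in the order $i=\ell,\dots,1$, so we do not charge for it. The adjoint variables and the workspace of the adjoint solver are kept separately.

Model E0 describes a hand-coded transposed Jacobian product. Model E1 describes backpropagation through $f$, which evaluates $f$ anyway. Model I counts nonlinear solves and neglects single evaluations.

We assume throughout that $\sum_jb_j=1$ and that the scheme is *irreducible*. This means that no proper subset $J$ of the stages satisfies $b_j=a_{ij}=0$ for all $i\in J$, $j\notin J$. In model I we also assume that neither $A=(a_{ij})$ nor $A-\mathbf 1b^T$ becomes strictly lower triangular when the stages are reordered. The second condition excludes schemes such as backward Euler. Their stages can be recovered from $u'$ by evaluations alone, so in exact arithmetic they need no checkpoints.

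Let $C$ be the least cost of a sequence of nonadjoint operations that puts $u'$ in the span, when each argument must lie in the span of $u$ and the earlier results. Let $Z$ be the smallest subspace that contains $u'$ and contains the result of every operation whose argument it contains. We use three properties.

- **(P1)** $C>0$, and some such sequence of cost $C$ spans $E$.
- **(P2)** $u\notin Z$.
- **(P3)** The arguments and results of the adjoint operations span a space containing $u$.

To check (P1), suppose that evaluations at a set $J$ of stages lead from $u$ to $u'$. Then $b_j=a_{ij}=0$ for $i\in J$, $j\notin J$, so $J$ contains every stage. Hence $C=\ell$ in the explicit models. In model I the order of the evaluations would make $A$ strictly triangular, so a solve is needed and $C=1$.

In the explicit models $b_\ell\ne0$ and no $U_i$ involves $K_\ell$, so $Z=\langle u'\rangle$. In model I, write $U_i=u'+\sum_j(a_{ij}-b_j)K_j$. If evaluations at $J$ lead from $u'$ to $u$, then again $b_j=a_{ij}=0$ for $i\in J$, $j\notin J$. So $J$ contains every stage and $A-\mathbf 1b^T$ is strictly triangular after reordering. This proves (P2).

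Finally, (P3) follows from $u=U_1-\sum_ja_{1j}K_j$, where the sum vanishes for explicit schemes.

### 2.2 Coded checkpointing problem

For $m$ steps, let $L$ have the basis $u_0$ and $K_{n,i}$, where $1\le n\le m$ and $1\le i\le\ell$. Step $n$ leads from $u_{n-1}$ to $u_n$, and $E_n\subset L$ is its copy of $E$. A *call* is an operation applied in one step. A *schedule* is a finite sequence of calls containing the adjoint calls of steps $m,m-1,\dots,1$ in this order.

An assignment $\omega$ of vectors in $\mathbb R^d$ to the basis gives a value to every element of $L$. Since $f$ is a black box, we let $\omega$ range over a nonempty open set. When the stage values are distinct, every $\omega$ arises from a smooth $f$ whose Jacobian vanishes at these values. The adjoint variables then reveal nothing about $\omega$. A scheme that shares a stage between consecutive steps should first be rewritten, as we do for Crank–Nicolson in Section 5.

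An *algorithm with $s$ units* follows a fixed schedule and holds a vector $\mu_t\in\mathbb R^{sd}$ before call $t$. We require that, for all $\omega$ in the open set,

- $\mu_1$ is a $C^1$ function of the value of $u_0$;
- the value of the argument of call $t$ is a $C^1$ function of $\mu_t$;
- $\mu_{t+1}$ is a $C^1$ function of $\mu_t$ and the result of call $t$.

**Problem 1** ($Prob_{\texttt{coded}}(m,s)$). Find the least total cost $T(m,s)$ of an algorithm with $s$ units for $m$ steps.

The cost includes the first forward sweep. `Revolve` and `CAMS` are algorithms in this sense once their $O(\ell)$ working vectors are added to $s$.

### 2.3 Memory required by a schedule

Let $x_q$ and $Y_q$ be the argument and result of call $q$, and put
$$S(t,q)=\sum_{t\le i<q}\big(\langle x_i\rangle+Y_i\big).$$
For a subspace $G$, call $q$ is *$G$-cold at time $t\le q$* if $x_q\notin G+S(t,q)$. We say *cold* when $G=0$. At any fixed time and for $G\subset G'$,
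$$\#\{G\text{-cold calls}\}\le\#\{G'\text{-cold calls}\}+\dim G'-\dim G. \tag{3}$$
Indeed, the dimension of the image of $G'$ in $L/(G+S(t,q))$ never increases with $q$. It drops at every call that is $G$-cold but not $G'$-cold.

**Lemma 1.** A schedule can be followed by an algorithm with $s$ units if and only if no call is $\langle u_0\rangle$-cold at time 1 and at most $s$ calls are cold at each time. Linear encodings suffice.

*Proof.* Take an algorithm and fix $\omega$ and $t$. Differentials of functions of $\omega$ lie in $L\otimes\mathbb R^d$. Let $W$ be spanned by the differentials of the components of $\mu_t$, so that $\dim W\le sd$. The chain rule gives
$$x_q\otimes\mathbb R^d\subset W+S(t,q)\otimes\mathbb R^d\qquad(q\ge t).$$
The dimension of the image of $W$ modulo $S(t,q)\otimes\mathbb R^d$ therefore drops by at least $d$ at every cold call. So there are at most $s$ of them. For $t=1$ we have $W\subset u_0\otimes\mathbb R^d$, which gives the other condition.

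Conversely, call $V\subset L$ *sufficient at $t$* if $x_q\in V+Y_t+\dots+Y_{q-1}$ for all $q\ge t$. The first condition makes $\langle u_0\rangle$ sufficient at time 1. If $V$ is sufficient at $t$, then $x_t\in V$ and $V+Y_t$ is sufficient at $t+1$.

Every $V$ sufficient at $t$ contains a sufficient subspace of dimension at most $s$. To obtain it, choose for each cold call $q$ a vector $v_q\in V$ with $x_q-v_q\in Y_t+\dots+Y_{q-1}$. The $v_q$ span a sufficient subspace, by induction on $q$. At each time, store the values of a basis of such a subspace. ∎

Different steps interact through a single vector. Write $E_{[j,k]}=E_j+\dots+E_k$, with the conventions $E_{[1,0]}=\langle u_0\rangle$ and $E_{[m+1,m]}=\langle u_m\rangle$.

**Lemma 2.** Let $0\le j<k\le m$, and take subspaces $X\subset E_{[1,j]}$, $X'\subset E_{[j+1,k]}$ and $X''\subset E_{[k+1,m]}$. Then
$$(X+X'+X'')\cap E_{[j+1,k]}=(X\cap\langle u_j\rangle)+X'+(X''\cap\langle u_k\rangle).$$

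*Proof.* Counting dimensions gives $E_{[1,i]}\cap E_{[i+1,m]}=\langle u_i\rangle$ for every $i$. If $x+x'+x''\in E_{[j+1,k]}$, then $x\in E_{[j+1,m]}$ and $x''\in E_{[1,k]}$. Hence $x\in\langle u_j\rangle$ and $x''\in\langle u_k\rangle$. The reverse inclusion is clear. ∎

## 3 Recomputation profile of a multistage scheme

### 3.1 Local programs

A *local program* is a sequence of calls in one step that contains the adjoint calls in order. It has one of the four types in Table 2. To *deliver* $u'$ means that $u'$ lies in $G$ plus the span of the calls preceding the first adjoint call.

**Table 2.** Types of local program.

| Type | Given space $G$ | Must deliver $u'$ |
|---|---|---|
| forward | $\langle u\rangle$ | yes |
| backward | $\langle u'\rangle$ | no |
| source | $0$ | yes |
| sink | $\langle u,u'\rangle$ | no |

The *point* of a program is $(g,e)$, where $g$ is the number of its $G$-cold calls at time 1 and $e$ is its cost. Thus $g$ counts the vectors that must be stored in advance. Let $\mathcal P$ consist of the points of forward programs, the points of backward programs, and all midpoints of a source point and a sink point.

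The **profile** $\varphi$ is the largest convex nonincreasing function on $[0,\infty)$ with $\varphi(g)\le e$ for all $(g,e)\in\mathcal P$. We put
$$\tau=\min\{x:\varphi(x)=0\}=\min\{g:(g,0)\in\mathcal P\}.$$

A nonadjoint call that does not enlarge the span can be deleted. So only programs with at most $\ell+1$ nonadjoint calls matter, and $\varphi$ is a piecewise linear function found by a finite search.

The adjoint calls alone form a backward program, so $\tau\le\ell$. A source program has $g\ge1$, because its first call is cold. A backward program has $g\ge1$ by (P2) and (P3). Forward programs with $g=0$ have least cost $C$. Hence $\varphi(0)=C$ and $\tau>0$.

### 3.2 From local programs to blocks

A *block* is a schedule on $n$ steps that need not be executable from $u_0$. Its *tape* consists of the arguments of its cold calls at time 1. The block can be run once the values on its tape are known.

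**Lemma 3.**

(a) A block on $n$ steps with a tape of length $g$ costs at least $n\varphi(g/n)$.

(b) There is a constant $\kappa>0$, depending only on the scheme and model, such that for all $x\ge0$ and $n\ge1$ some block on $n$ steps has tape length at most $xn+\kappa$ and cost at most $n\varphi(x)+\kappa$.

*Proof.* (a) Write $S(q)=S(1,q)$, and use subscripts to restrict this span to the calls of certain steps. For $1\le j<n$, let $t_j$ be the first time with $u_j\in S(t_j)$. By (P3) for step $j+1$, this time is no later than the first adjoint call of step $j$.

Say that $u_j$ *points right* if call $t_j-1$ belongs to a step $\le j$, and *points left* otherwise. Let $u_0$ and $u_n$ point left. Let $G_k$ be spanned by $u_{k-1}$ if it points right and by $u_k$ if it points left. We claim that
$$S(q)\cap E_k\subset G_k+S_k(q). \tag{4}$$

We use induction on $q$. By Lemma 2, it suffices to place $u_{k-1}$ in the right side of (4) when $u_{k-1}\in S_{<k}(q)$, and to do the same for $u_k$ when $u_k\in S_{>k}(q)$.

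Suppose $u_{k-1}\in S_{<k}(q)$. If it points right, it lies in $G_k$. If it points left, then $u_{k-1}\notin S_{<k}(t_{k-1})$, so $t_{k-1}<q$, and (4) at time $t_{k-1}$ applies. The argument for $u_k$ is symmetric.

By (4), the calls of step $k$ form a local program with given space $G_k$, which delivers $u_k$ if $u_k$ points right. Each of its $G_k$-cold calls is cold in the block. Both ends point left, so there are equally many sources and sinks. The average of the $n$ local points is therefore a convex combination of points of $\mathcal P$. Convexity and monotonicity of $\varphi$ give (a).

(b) First realize a single point of $\mathcal P$ on consecutive steps. Call the part of a program before its first adjoint call its *prefix*.

- For a backward program, run it on the steps from right to left.
- For a forward program, run the prefixes from left to right and then the remainders from right to left.
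- For a midpoint, group the steps in pairs, with a source followed by a sink, and treat the pairs from right to left. In each pair run the prefix of the source, the whole sink, and the remainder of the source. For an unpaired first step, use its adjoint calls alone.

By delivery and (P3), each given space is in the span when its program starts, apart from the two end states. By (3), these add at most two cold calls.

For some $x'\le x$, the point $(x',\varphi(x))$ is a convex combination of two points of $\mathcal P$. Divide the $n$ steps in the corresponding proportion and concatenate the two blocks, the later one first. Concatenation creates no cold calls, and rounding changes the totals by a bounded amount. ∎

## 4 Optimal checkpointing for the adjoint of Runge–Kutta schemes

### 4.1 Lower bound for all algorithms

**Theorem 1.** Take a scheme and model satisfying the assumptions of Section 2.1. Let $\alpha,\gamma\ge0$ satisfy $\varphi(x)\ge\alpha-\gamma x$ for all $x\ge0$. Then, for all $m,s,r\ge1$,
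$$T(m,s)\ge(rC+\alpha)m-\gamma\binom{s+r-1}{r}-(5C+2\gamma)\binom{s+r}{r-1}. \tag{5}$$

We prove this for a larger class of schedules that is closed under splitting. On $n$ steps, put $G=\langle u_0\rangle+Z_n$, where $Z_n\subset E_n$ is the copy of $Z$. A schedule is *$s$-admissible* if no call is $G$-cold at time 1 and at most $s$ calls are $G$-cold at each time. By Lemma 1, the schedule of an algorithm with $s$ units is $s$-admissible.

For $1\le j<n$, let $t_j$ now be the first time with $u_j\in G+S(1,t_j)$. Let $\theta_j$ be the time of the first adjoint call of step $j$.

**Lemma 4.** In an admissible schedule, the following hold for $1\le j<n$.

(a) Every call in a step $>j$ made before $t_j$ has its argument and result in $Z_n$.

(b) The time $t_j$ exists, and $t_j<\theta_{n-1}\le\theta_j$.

(c) The calls in steps $\le j$ made before $t_j$ cost at least $Cj$.

*Proof.* By (P2), $Z_n\cap E_{[1,n-1]}\subset Z_n\cap\langle u_{n-1}\rangle=0$.

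(a) Use induction on time. The argument of such a call $q$ lies in $G+S(1,q)$, and $u_j$ does not. By Lemma 2 and the induction hypothesis, $x_q\in Z_n$. The call must belong to step $n$, so its result is also in $Z_n$.

(b) By (P2) and (P3), the adjoint calls of step $n$ do not all stay in $Z_n$. By (a), one of them occurs at or after $t_j$.

(c) Fix $k\le j$ and consider the calls of step $k$ before $t_k$. None is adjoint, by (b). By (a) and Lemma 2, each argument lies in the span of $u_{k-1}$ and the earlier calls of this step. For the same reason, $u_k$ lies in the span of $u_{k-1}$ and all these calls. They therefore cost at least $C$. There is at least one such call, and its argument is outside $Z_n$. So (a) gives $t_{k-1}<t_k$ when $k>1$. Summing over $k$ proves (c). ∎

*Proof of Theorem 1.* Note that $\alpha\le\varphi(0)=C$. Define
$$D_r(s)=\sup\big\{(rC+\alpha)n-\text{cost}\big\},$$
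where the supremum is over all $s$-admissible schedules on any number $n\ge0$ of steps. The empty schedule shows that $D_r(s)\ge0$.

*The case $s=0$.* Every argument lies in $G$. If $n\ge2$, then $G\cap E_n=Z_n$, which contradicts (P2) and (P3). So $n\le1$ and
$$D_r(0)\le rC+\alpha. \tag{6}$$

*The case $r=1$.* Let $n\ge2$. The calls in steps $\le n-1$ from time $t_{n-1}$ onward form a block. By Lemma 2, each of its $\langle u_0,u_{n-1}\rangle$-cold calls is $G$-cold in the whole schedule at time $t_{n-1}$. By (3), its tape has length at most $s+2$.

By Lemma 3(a), this block costs at least $\alpha(n-1)-\gamma(s+2)$. By Lemma 4(c), the earlier calls cost at least $C(n-1)$. Thus
$$D_1(s)\le C+\alpha+\gamma(s+2), \tag{7}$$
and this bound also covers $n\le1$.

*The case $r\ge2$, $s\ge1$.* Take an $s$-admissible schedule on $n\ge1$ steps. Say that $j\in\{1,\dots,n-1\}$ is *clean* if, at some time $t\in[t_j,\theta_j]$, no call in steps $\le j$ is $G$-cold. Let $j$ be the largest clean index, or $0$ if there is none. We bound the costs on the two sides of step $j+1$.

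Suppose $j\ge1$, and let $t$ be a time witnessing that $j$ is clean. The calls in steps $\le j$ from time $t$ onward form a schedule on $j$ steps. By Lemma 2, a call that is $(\langle u_0\rangle+Z_j)$-cold in this schedule is $G$-cold in the whole schedule at the corresponding time. So this schedule is $s$-admissible. Adding the cost $Cj$ incurred before $t$, we find that steps $1,\dots,j$ cost at least
$$Cj+\big((r-1)C+\alpha\big)j-D_{r-1}(s)=(rC+\alpha)j-D_{r-1}(s).$$
This bound is trivial for $j=0$.

Suppose $j+1<n$. The calls in steps $\ge j+2$ made before $\theta_{j+1}$ form a schedule on $n-j-1$ steps. Put $G'=\langle u_{j+1}\rangle+Z_n$. By Lemma 2, each $G'$-cold call of this schedule is $G$-cold in the whole schedule at the corresponding time. In particular there is none at time 1.

Since $j+1$ is not clean, at every time in $[t_{j+1},\theta_{j+1}]$ some $G$-cold call lies in steps $\le j+1$. At those times there are at most $s-1$ calls that are $G'$-cold. At earlier times the $G'$-cold calls are the same as at $t_{j+1}$, by Lemma 4(a). So this schedule is $(s-1)$-admissible, and steps $j+2,\dots,n$ cost at least
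$$(rC+\alpha)(n-j-1)-D_r(s-1).$$
This bound is trivial for $j+1=n$. Adding the two bounds gives
$$D_r(s)\le D_{r-1}(s)+D_r(s-1)+rC+\alpha. \tag{8}$$

*Solving the recurrence.* Put $H_r(s)=D_r(s)+(r+1)C+\alpha$ and $\Gamma=5C+2\gamma$. Then (6)–(8) imply
$$H_r(0)\le\Gamma r,\qquad H_1(s)\le\gamma s+\Gamma,\qquad H_r(s)\le H_{r-1}(s)+H_r(s-1).$$
The function $\gamma\binom{s+r-1}{r}+\Gamma\binom{s+r}{r-1}$ satisfies all three with equality. It therefore bounds $H_r(s)$, and hence $D_r(s)$. ∎

### 4.2 Matching schedule

**Theorem 2.** Take a scheme and model satisfying the assumptions of Section 2.1, and fix an integer $k_0\ge1$. For all sufficiently large $s$ and all $m\le s^{k_0}$,
$$T(m,s)=m\Big[C+\sum_{k\ge1}\varphi\Big(\tbinom{s+k}{k}\big/m\Big)\Big]+O\big(1+m/\sqrt s\big). \tag{9}$$
The implied constant depends only on the scheme, the model and $k_0$. The cost is attained by an algorithm that stores linear combinations.

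*Proof.* Put $\beta_k=\binom{s+k}{k}$ and $x_k=\beta_k/m$. Let $r\ge1$ be least with $x_r\ge s^{-1/2}$. For large $s$ we have $r\le k_0$.

Since $\varphi$ is Lipschitz, $\varphi(x_k)=C-O(s^{-1/2})$ for $k<r$. For $k>r$ we have $x_k\ge\sqrt s/(r+1)\ge\tau$, so $\varphi(x_k)=0$. It remains to show that
$$T(m,s)=m\big(rC+\varphi(x_r)\big)+O(1+m/\sqrt s).$$

*Lower bound.* Apply (5) with a line that supports $\varphi$ at $x_r$. Its slope is bounded, and $\binom{s+r-1}{r}\le\beta_r$. The last binomial coefficient in (5) equals 1 when $r=1$. Otherwise it is at most $r\beta_{r-1}\le rm/\sqrt s$.

*Construction.* Fix $x\ge0$, and put $w=\lceil\sqrt s\rceil$ and $y=x+\kappa/w$. Use the blocks of Lemma 3(b), with length $w$. All calls of such a block lie in a space of dimension $\ell w+1$. We reserve that many units as working memory, both for running blocks and for forward sweeps.

With $i$ further units, one sweep can record the tapes of $\lfloor i/(yw)\rfloor$ blocks, by (P1). The blocks are then run from right to left. This reverses
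$$N_1(i)=w\lfloor i/(yw)\rfloor\ge i/y-w$$
steps.

For $k\ge2$, one sweep stores the initial states of consecutive segments of lengths $N_{k-1}(i-1),\dots,N_{k-1}(0)$. The segments are reversed recursively from right to left. When the segment of length $N_{k-1}(j)$ is treated, at least $j$ units are free. This reverses $N_k(i)=\sum_{j<i}N_{k-1}(j)$ steps, and induction gives
$$N_r(i)\ge\frac1y\binom ir-w\binom i{r-1}.$$
Truncating the construction, we can reverse any $m\le N_r(i)$ steps at cost at most
$$m\big(rC+\varphi(x)\big)+\kappa\lceil m/w\rceil. \tag{10}$$

*Choice of $x$.* Take $i=s-\ell w-1$ and $\xi=\min(x_r,\tau)$. For a constant $c_1$,
$$N_r(i)\ge\beta_r\Big(\frac{1-c_1/\sqrt s}{y}-\frac{c_1}{\sqrt s}\Big).$$
The right side is at least $\beta_r/\xi\ge m$ whenever $y\le\xi-c_1\tau(1+\tau)/\sqrt s$. Put $c=\kappa+c_1\tau(1+\tau)$.

If $\xi\ge c/\sqrt s$, take $x=\xi-c/\sqrt s$. Then $\varphi(x)=\varphi(x_r)+O(s^{-1/2})$, and (10) is the required bound.

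Otherwise $\varphi(x_r)=C-O(s^{-1/2})$. Since $x_{r+1}\ge\tau$, the same construction with $r+1$ sweeps and $\xi=\tau$ gives the bound. ∎

**Corollary 1.** Under the same assumptions, fix $r\ge1$ and $x>0$. If $s\to\infty$ and $m\sim s^r/(r!\,x)$, then $T(m,s)/m\to rC+\varphi(x)$.

Thus the cost of $r$ forward sweeps asymptotically suffices for $s^r/(r!\,\tau)$ steps, and for no larger multiple of $s^r$.

**Remark 1.** The recomputation count of `Revolve` [6] is
$$p(m,s)=tm-\binom{s+t}{t-1}=\sum_{k\ge0}(m-\beta_k)_+,$$
where $\beta_{t-1}<m\le\beta_t$. Formula (9) has the same shape, with $\varphi$ in place of $(1-x)_+$.

For unrestricted $m$, we have
$$T(m,s)\ge C\big(p(m,s+2)-2m\big),\qquad T(m,s+\ell+1)\le C\big(p(m,s)+m\big).$$
The second bound is `Revolve` itself. For the first, let $t$ be the integer belonging to $(m,s+2)$. The bound is trivial if $t\le2$. Otherwise use (5) with $\alpha=\gamma=0$ and $r=t-2$, together with $6\binom{s+r}{r-1}\le\binom{s+r+4}{r+1}$.

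## 5 Performance analysis for common schemes

Table 3 summarizes this section. When `CAMS` avoids recomputation, it stores $\ell$ vectors per step.

**Table 3.** Optimal storage per step.

| Scheme | Model | Stages | $\tau$ |
|---|---|---|---|
| explicit, all $a_{i+1,i}\neq0$ | E0 | $\ell$ | $\ell$ |
| classical fourth-order | E1 | 4 | 2 |
| generic explicit | E1 | $\ell$ | $\lceil\ell/2\rceil$ |
| Williamson low-storage, nonzero coefficients | E1 | $\ell$ | 1 |
| Runge–Kutta–Chebyshev | E1 | $\ell$ | at most 3 |
| Gauss | I | $\ell$ | $\ell/2$ |
| Radau IIA | I | $\ell\ge2$ | $\lfloor\ell/2\rfloor$ |
| Crank–Nicolson | I | 2 | $1/2$ |

### 5.1 Explicit schemes

**Proposition 1.** In model E0, if all $a_{i+1,i}\neq0$, then $\varphi(x)=(\ell-x)_+$.

*Proof.* The vectors $U_1,\dots,U_\ell,u'$ span $E$, and every local program ends with all of them in its span. Each cold argument and each evaluation adds at most one dimension. Hence $\dim G+g+e\ge\ell+1$. The value of $\dim G$ is 1 for forward and backward programs, and it averages 1 over a source and a sink. So $g+e\ge\ell$ on $\mathcal P$. The points $(0,\ell)$ and $(\ell,0)$ are attained. ∎

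These two points use only solutions and complete stage sets. In this setting the checkpoint types of `CAMS` are therefore optimal among all encodings, up to the error term in (9). A `CAMS` schedule belongs to model E0. So for these schemes, at the cost of $r$ sweeps, the optimal algorithm of model E1 asymptotically reverses at least $\ell/\tau$ times as many steps as `CAMS`.

**Proposition 2.** In model E1, let $M=A-\mathbf 1b^T$. Then
$$\tau=\#\big\{i:U_i\notin\langle u',U_j,K_j:j>i\rangle\big\}=\sum_{i=1}^{\ell}\big(\operatorname{rank}M_{i:\ell,\,1:i}-\operatorname{rank}M_{i+1:\ell,\,1:i}\big).$$

*Proof.* A program of cost zero contains only adjoint calls, so it cannot deliver $u'$. The only point of $\mathcal P$ with $e=0$ thus comes from the backward program consisting of these calls. This gives the first expression. Modulo $u'$ and $K_{i+1},\dots,K_\ell$, the vector $U_j$ is represented by the first $i$ entries of row $j$ of $M$. This gives the second. ∎

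*Generic schemes.* The entries of $M$ on and below the diagonal are free parameters, apart from a normalization that does not affect ranks. Outside a proper algebraic set of explicit tableaux, all the displayed submatrices have full rank. Term $i$ is then 1 exactly when $i>\ell/2$, so $\tau=\lceil\ell/2\rceil$.

*The classical fourth-order scheme.* Here $U_4\notin\langle u'\rangle$. Also $U_3\notin\langle u',U_4,K_4\rangle$, as the coefficients of $K_1$ and $K_2$ show. By (2), there are no other cold calls, so $\tau=2$.

*Schemes with short recurrences.* Put $U_{\ell+1}=u'$. Suppose that, for a subspace $W$,
$$U_{i-1}\in\langle U_{i+1},U_i,K_i\rangle+W\qquad(2\le i\le\ell).$$
Then only the call at $U_\ell$ can be $(\langle u'\rangle+W)$-cold, and (3) gives $\tau\le1+\dim W$.

Williamson schemes [13] have the form
$$\Delta_1=K_1,\qquad\Delta_i=A_i\Delta_{i-1}+K_i,\qquad U_{i+1}=U_i+B_i\Delta_i.$$
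If $A_2,\dots,A_\ell$ and all $B_i$ are nonzero, we may take $W=0$, so $\tau=1$. The three-term recurrence of Runge–Kutta–Chebyshev schemes [12] permits $W=\langle u,K_1\rangle$. So $\tau\le3$ for any number of stages.

### 5.2 Implicit schemes

**Proposition 3.** In model I, $\varphi(x)=(1-x/\tau)_+$. Hence, in the range of Theorem 2, the least number of repeated nonlinear solves is
$$\sum_{k\ge1}\Big(m-\frac1\tau\binom{s+k}{k}\Big)_++O(1+m/\sqrt s).$$

*Proof.* Convexity gives $\varphi(x)\le(1-x/\tau)_+$. Points with $e=0$ or $e\ge1$ lie on or above this graph. The remaining points are midpoints with $e=1/2$, formed from a source with $g_1$ cold calls and a sink with $g_2$. We need $g_1+g_2\ge\tau$.

If the source has cost zero, it can serve as a backward program, so $g_1\ge\tau$. If the sink has cost zero, then by (3) it is a backward program with at most $g_2+1$ cold calls. Since $g_1\ge1$, the claim follows. ∎

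**Proposition 4.** In model I, the $\ell$-stage Gauss scheme has $\tau=\ell/2$. For $\ell\ge2$, the Radau IIA scheme has $\tau=\lfloor\ell/2\rfloor$.

*Proof.* For a collocation scheme with nodes $c_i$, identify $E$ with the dual of the polynomials $\pi$ of degree at most $\ell$, by
$$u=\pi(0),\qquad K_i=\pi'(c_i),\qquad U_i=\pi(c_i),\qquad u'=\pi(1).$$
Give each given end state weight 2 if its abscissa is a node, and weight 1 otherwise. Let $\nu$ be the total weight. We claim that the least $g$ for a program of cost zero is $\lceil(\ell+1-\nu)/2\rceil$.

For attainment, evaluate at the given ends that are nodes and then at this many further nodes. Hermite interpolation shows that the span is $E$.

Conversely, suppose $\nu+2g\le\ell$. Take a nonzero $\pi$ whose only zeros are double zeros at the nodes of the cold calls and zeros at the given ends, with their weights as multiplicities. Its degree is at most $\ell$. By induction, every call is made at a double zero of $\pi$. The adjoint calls visit all $\ell$ nodes, which is impossible.

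For forward, backward, source and sink programs, the weights are $1,1,0,2$ for Gauss and $1,2,0,3$ for Radau IIA. Forward and backward programs have $g\ge1$, which confirms the assumptions of Section 2.1. Minimizing over $\mathcal P$ gives the stated values. ∎

Crank–Nicolson is the one-stage Gauss scheme in the variable $v_n=u_n+\frac h2f(u_n)$, with stage value $u_{n+1}$. It therefore has $\tau=1/2$.

High stage order forces high storage for every implicit scheme. Recall that stage order $\sigma$ means that (1) is exact for polynomials of degree at most $\sigma$, both at the nodes $c_i=\sum_ja_{ij}$ and at 1.

**Theorem 3.** In model I, every scheme of stage order $\sigma$ satisfying the assumptions of Section 2.1 has $\tau\ge(\sigma-1)/2$. Equality holds for Radau IIA with odd $\ell\ge3$.

*Proof.* Take a local program of cost zero. Let $\mathcal N$ be the set of abscissas of its cold calls and given ends, so that $|\mathcal N|\le g+\dim G$. Suppose $2|\mathcal N|\le\sigma$, and put $\pi(z)=\prod_{c\in\mathcal N}(z-c)^2$.

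The linear functional on $E$ defined by $u\mapsto\pi(0)$ and $K_i\mapsto\pi'(c_i)$ sends $U_i$ to $\pi(c_i)$ and $u'$ to $\pi(1)$. By induction, every call is made at a point of $\mathcal N$, and the functional vanishes on its argument and result. So every node is in $\mathcal N$. The $U_i$ and $K_i$ span $E$, so also $0,1\in\mathcal N$.

Now consider
$$z(1-z)\prod_{c\in\mathcal N\setminus\{0,1\}}(z-c)^2.$$
This polynomial has degree at most $\sigma-2$, vanishes at every node, and has positive integral over $[0,1]$. That contradicts exactness of the quadrature with weights $b_i$.

Hence $2(g+\dim G)\ge\sigma+1$. Averaging $\dim G$ as in Proposition 1 gives the bound. Radau IIA has $\sigma=\ell$, so Proposition 4 gives the equality. ∎

Mono-implicit schemes have $\tau\le1$, since their stages are explicit once $u$ and $u'$ are given. Theorem 3 thus extends the known bound of three on their stage order [3].

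## 6 Utilization in a discrete adjoint ODE solver

When no recomputation is wanted, the storage can be determined up to an additive constant.

**Corollary 2.** Suppose $\tau$ is attained by a backward program or by a source and a sink, as it is throughout Table 3. Then the least $s$ with $T(m,s)\le Cm$ is $\tau m+O(1)$.

*Proof.* Apply (5) with $r=1$ and the last sloping piece of $\varphi$, for which $\alpha=\gamma\tau$ and $\gamma>0$. This gives $s\ge\tau m-O(1)$.

Conversely, store $u_m$ and the cold arguments of the local programs during the first sweep. Run the programs as in Lemma 3(b). Each step or pair needs only its own stored vectors and one vector from its right neighbor, so $O(\ell)$ working units suffice. ∎

A solver therefore stores selected stage values and inserts fixed linear combinations between its adjoint calls. For the classical fourth-order scheme these are given by (2). For Crank–Nicolson, it stores every second solution and uses
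$$u_n=\tfrac12(u_{n-1}+u_{n+1})+\tfrac h4\big(f(u_{n-1})-f(u_{n+1})\big). \tag{11}$$
This needs a quarter of the two vectors per step charged for this scheme in [15].

**Remark 2.** The theorems concern exact arithmetic, and we report no experiments. Formula (11) involves no recurrence, and neither does the source–sink construction for Gauss schemes with odd $\ell$.

For even $\ell$, one can store the stages with $c_i<1/2$. The reconstruction then evaluates $f$ only at stored vectors. An error in $u'$ enters $u$ with the factor $\prod_{c_i<1/2}\big(c_i/(1-c_i)\big)^2<1$, regardless of stiffness.

Other programs, including (2) when iterated, evaluate $f$ at reconstructed vectors and may amplify errors. Cutting the trajectory into blocks confines this amplification, at a cost of $O(1)$ stored vectors per block.

## 7 Conclusion

We have determined the optimal cost of reversing a Runge–Kutta trajectory up to a lower-order term, when the number of steps is polynomial in the memory. The lower bound covers all smooth encodings and all schedules that call a black-box right-hand side on the trajectory. The answer is a binomial law whose profile is computed from the tableau. When function values are available during the reverse sweep, the storage per step is a rank invariant $\tau$. It is about half the number of stages for Gauss, Radau IIA and generic explicit schemes, and it is bounded for Williamson and Chebyshev schemes.

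The lower bound does not cover algorithms that use special structure in $f$ or evaluate it off the trajectory, for example to invert a step iteratively. The exact lower-order terms, the profile of multistep schemes, and the best tradeoff under a constraint on error amplification are not settled here.

## References

[1] J. Alwen, B. Chen, C. Kamath, V. Kolmogorov, K. Pietrzak, S. Tessaro. On the complexity of scrypt and proofs of space in the parallel random oracle model. EUROCRYPT 2016.

[2] O. Beaumont, L. Eyraud-Dubois, J. Herrmann, A. Joly, A. Shilova. Optimal checkpointing for heterogeneous chains: how to train deep neural networks with limited memory. arXiv:1911.13214, 2019.

[3] K. Burrage, F. H. Chipman, P. H. Muir. Order results for mono-implicit Runge–Kutta methods. SIAM J. Numer. Anal. 31, 1994.

[4] C. Dwork, M. Naor, H. Wee. Pebbling and proofs of work. CRYPTO 2005.

[5] A. Griewank. Achieving logarithmic growth of temporal and spatial complexity in reverse automatic differentiation. Optim. Methods Softw. 1, 1992.

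[6] A. Griewank, A. Walther. Algorithm 799: Revolve. ACM Trans. Math. Softw. 26, 2000.

[7] A. Gruslys, R. Munos, I. Danihelka, M. Lanctot, A. Graves. Memory-efficient backpropagation through time. arXiv:1606.03401, 2016.

[8] E. Knill. An analysis of Bennett's pebble game. arXiv:math/9508218, 1995.

[9] D. Maclaurin, D. Duvenaud, R. P. Adams. Gradient-based hyperparameter optimization through reversible learning. ICML 2015.

[10] J. R. Maddison. Step-based checkpointing with high-level algorithmic differentiation. J. Comput. Sci. 82, 102405, 2024.

[11] S. McCallum, J. Foster. Efficient, accurate and stable gradients for neural ODEs. arXiv:2410.11648, 2024.

[12] B. P. Sommeijer, L. F. Shampine, J. G. Verwer. RKC: an explicit solver for parabolic PDEs. J. Comput. Appl. Math. 88, 1998.

[13] J. H. Williamson. Low-storage Runge–Kutta schemes. J. Comput. Phys. 35, 1980.

[14] H. J. Woerdeman. The lower order of lower triangular operators and minimal rank extensions. Integral Equations Operator Theory 10, 1987.

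[15] H. Zhang, E. M. Constantinescu. Optimal checkpointing for adjoint multistage time-stepping schemes. arXiv:2106.13879, 2021.

[16] H. Zhang, W. Zhao. A memory-efficient neural ordinary differential equation framework based on high-level adjoint differentiation. arXiv:2206.01298, 2022.
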